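# SHARP LIMITS OF THE CONE CONDITION FOR INVERSE GROUNDWATER FILTRATION IN ROUGH AQUIFERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's analysis of the regularizing Levenberg-Marquardt scheme rests on a cone condition, which he verified for groundwater filtration with $L^2$ data by means of $H^2$ elliptic regularity. This paper determines how far the condition extends to diffusivities $b(1+m)$, where $b$ is a known measurable function with $1\le b\le K$ and $m$ is a small unknown Sobolev function. Dirichlet boundary values are assumed.

On a rectangle or a bounded planar $C^2$ domain, and for $K>1$, the condition holds for all such $b$ and all data in $H^s$, $s>1$, exactly when $s\ge 2-\frac4\pi\arctan K^{-1/2}$. In $W^{1,p}$, $2<p<\infty$, it does so exactly when $p>2\sqrt K$. Below the first threshold, a checkerboard example shows that no choice of the step can guarantee a decrease of the error before the discrepancy principle is met. For an individual background and steady state data, the admissible exponents $p$ are characterized in every dimension $N\ge2$, and the admissible indices $s$, apart from one endpoint, for $N=2,3$.

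**Key words.** Nonlinear ill-posed problems, Levenberg-Marquardt method, tangential cone condition, parameter identification, measurable coefficients.

**AMS subject classifications.** 65J20, 35R30, 35B65

**1. Introduction.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain. The steady piezometric head $u$ in an aquifer with diffusivity $a$ solves

$$-\operatorname{div}(a\nabla u)=f\quad\text{in }\Omega,\qquad u=\varphi\quad\text{on }\partial\Omega, \tag{1.1}$$

with data $f\in H^{-1}(\Omega)$ and $\varphi\in H^{1/2}(\partial\Omega)$. The inverse problem asks for $a$, given an approximation of $u$ in $L^2(\Omega)$. Here the diffusivity is written as

$$a=b\,(1+m),\qquad 1\le b\le K. \tag{1.2}$$

The measurable *background* $b$ represents known geological structure, and $K$ bounds its *contrast*. The unknown $m$ belongs to a space $\mathcal X\subset L^\infty(\Omega)$, which will always be $W^{1,p}(\Omega)$ with $N<p<\infty$ or $H^s(\Omega)$ with $s>N/2$. Let $F:m\mapsto u$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$.

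The *cone condition* is said to hold in $\mathcal X$ if

$$\|F(\tilde m)-F(m)-F'(m)(\tilde m-m)\|\le C\,\|\tilde m-m\|_{\mathcal X}\,\|F(\tilde m)-F(m)\| \tag{1.3}$$

for all $m,\tilde m$ in some ball around $0$. In Hilbert spaces, Hanke [10] deduced from (1.3) that the error of his Levenberg-Marquardt scheme decreases until the discrepancy principle stops it, and that the scheme is a regularization method. The tangential cone condition of [11] has a constant in place of $C\|\tilde m-m\|_{\mathcal X}$; still weaker conditions are studied in [15].

In [10, Sect. 3] the cone condition is established for $a\in W^{1,p}$, $p>N$, and by embedding for $a\in H^2$, $N=2,3$. The proof uses the $H^2$ regularity of (1.1), whose importance is emphasized there. The later Banach space versions in [12, 13] also work with Sobolev diffusivities and second order regularity. This excludes zoned aquifers such as the test problem of [10], and it leaves open what regularity (1.3) actually requires.

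It will be shown that the answer depends on the scale of spaces. In $W^{1,p}$, the cone condition holds for all data if and only if solutions with $L^2$ sources and zero boundary values have gradients in $L^{2p/(p-2)}$. In $H^s$, with $N=2,3$, it holds for $s>2-\alpha_*$ and fails for generic sources when $s<2-\alpha_*$, where $\alpha_*$ is the critical Hölder exponent of these solutions. In particular, $H^2$ is admissible for every background. For rectangles and planar $C^2$ domains, the spaces which are admissible for all backgrounds of contrast $K>1$ are precisely

$$H^s\ \text{ with }\ s\ge2-\frac4\pi\arctan\frac1{\sqrt K},\qquad\qquad W^{1,p}\ \text{ with }\ p>2\sqrt K. \tag{1.4}$$

The main work lies in the negative statements. They are obtained by constructing arbitrarily short segments through $0$ which $F$ folds back onto themselves. Such folds exclude the tangential cone condition with any constant. In $H^s$ they also refute the monotonicity of the error itself.

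The elliptic exponents behind (1.4) are known. The Hölder exponent is due to Piccinini and Spagnolo [19]. The integrability exponent is due to Astala [1] and Leonetti and Nesi [16], and an extremal scalar coefficient was constructed by Astala, Faraco and Székelyhidi [2]. The contribution of this paper is to prove that these regularity properties are both sufficient and necessary for the cone condition, in the sense just described.

**2. Estimates of the Taylor remainder.** Let $Av=-\operatorname{div}(b\nabla v)$ be the selfadjoint operator in $L^2(\Omega)$ with domain

$$\mathcal D(A)=\{v\in H^1_0(\Omega): Av\in L^2(\Omega)\}.$$

Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $|z|_b^2=\int_\Omega b|\nabla z|^2$. Functions in $H^1_0(\Omega)$ are extended by zero, and $c$ denotes generic positive constants. The inclusions of $\mathcal D(A)$ considered below are automatically continuous, by the closed graph theorem.

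For $m\in L^\infty(\Omega)$ define $S_m:H^1(\Omega)\to H^1_0(\Omega)$ by

$$\int b\,\nabla S_mz\cdot\nabla\zeta=-\int b\,m\,\nabla z\cdot\nabla\zeta,\qquad \zeta\in H^1_0(\Omega). \tag{2.1}$$

Then $|S_mz|_b\le\|m\|_\infty|z|_b$. From now on let $u=F(0)$. Since $F(m)=u+S_mF(m)$,

$$F(m)=\sum_{k\ge0}S_m^ku,\qquad\|m\|_\infty<1. \tag{2.2}$$

Thus $F$ is analytic, and $F'$ is uniformly bounded for $\|m\|_\infty\le\frac12$.

The first step is the duality argument of [10, Thm. 3.1], with $\mathcal D(A)$ taking the place of $H^2\cap H_0^1$.

PROPOSITION 2.1. *Assume that*

$$\|\nabla h\cdot\nabla v\|\le c\,\|h\|_{\mathcal X}\|Av\|,\qquad h\in\mathcal X,\ v\in\mathcal D(A). \tag{2.3}$$

*Then the cone condition holds in $\mathcal X$, with a ball and a constant that are independent of the data.*

*Proof.* For $v\in\mathcal D(A)$,

$$H_hv:=-\operatorname{div}(bh\nabla v)=hAv-b\nabla h\cdot\nabla v.$$

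Hence there is $M$ with $\|H_hv\|\le M\|h\|_{\mathcal X}\|Av\|$ and $\|h\|_\infty\le M\|h\|_{\mathcal X}$. Let $m,\tilde m$ have norm less than $1/(2M)$. By a Neumann series, $A_m=A+H_m$ maps $\mathcal D(A)$ onto $L^2(\Omega)$, and $\|Av\|\le2\|A_mv\|$.

Put $h=\tilde m-m$, $e=F(\tilde m)-F(m)$ and $w=e-F'(m)h$. Both $e$ and $w$ belong to $H^1_0(\Omega)$, and subtraction of the differential equations gives

$$-\operatorname{div}\big(b(1+m)\nabla w\big)=\operatorname{div}(bh\nabla e).$$

Testing with $v=A_m^{-1}g$, $g\in L^2(\Omega)$, yields

$$|\langle w,g\rangle|=|\langle e,H_hv\rangle|\le2M\|h\|_{\mathcal X}\|e\|\,\|g\|.\qquad\square$$

Two known estimates are needed to verify (2.3) in $H^s$. The first is Meyers' theorem [17], in the version for Lipschitz domains [9]: $A:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is an isomorphism for all $q>2$ sufficiently close to $2$. The second is the Fefferman-Phong inequality [7], in the fractional form contained in [20, Thm. 1]: if $0<\sigma<N/2$ and $2<q<N/\sigma$, then

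$$\|Vw\|_{L^2(\mathbb R^N)}\le c\,\Big(\sup_B r^{\sigma-N/q}\|V\|_{L^q(B)}\Big)\,\|w\|_{H^\sigma(\mathbb R^N)}. \tag{2.4}$$

Here and below $B$ denotes an open ball and $r$ its radius.

THEOREM 2.2. *Estimate (2.3), and hence the cone condition for all data, holds in each of the following cases.*

(a) *$\mathcal X=W^{1,p}(\Omega)$ and $\mathcal D(A)\subset W^{1,q}(\Omega)$, where $q=2p/(p-2)$.*

(b) *$N\in\{2,3\}$, $\mathcal D(A)\subset C^\alpha(\bar\Omega)$ for some $0<\alpha<2-N/2$, and $\mathcal X=H^s(\Omega)$ with $s\ge2-\alpha$.*

*Proof.* Case (a) is Hölder's inequality.

For (b), let $g=Av$ with $\|g\|=1$. Define $v_B$ as the value of $v$ at the centre of $B$ if $B\subset\Omega$, and as zero otherwise. Then

$$|v-v_B|\le c\,r^\alpha\quad\text{on }B, \tag{2.5}$$

and $\chi(v-v_B)\in H^1_0(\Omega)$ for every $\chi\in C_c^\infty(B)$.

Let $r\le1$, and choose $\chi\in C_c^\infty(2B)$ with $0\le\chi\le1$, $\chi=1$ on $B$ and $|\nabla\chi|\le c/r$. Testing $Av=g$ with $\chi^2(v-v_{2B})$ gives

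$$\|\nabla v\|_{L^2(B)}^2\le c\,(r^{N-2+2\alpha}+r^{N/2+\alpha}).$$

As $\alpha<2-N/2$, it follows that

$$\|\nabla v\|_{L^2(B)}\le c\,r^{N/2-1+\alpha}. \tag{2.6}$$

This is trivially true for $r>1$ as well. Next,

$$A\big(\chi(v-v_{2B})\big)=\chi g-b\nabla\chi\cdot\nabla v-\operatorname{div}\big(b(v-v_{2B})\nabla\chi\big).$$

Let $q>2$ be close to $2$, and let $1/q_*=1/q+1/N$, so that $1<q_*\le2$ and $L^{q_*}\subset W^{-1,q}$. The first two terms on the right are supported in $2B$ and have $L^2$ norm at most $cr^{N/2-2+\alpha}$. Their $L^{q_*}$ norm is therefore at most $cr^{N/q-1+\alpha}$. By (2.5), the third term obeys the same bound in $W^{-1,q}$. Meyers' theorem gives

$$\|\nabla v\|_{L^q(B)}\le c\,r^{N/q-(1-\alpha)}.$$

The exponent is positive for $q$ close to $2$, so the bound extends to $r>1$. Now apply (2.4) with $\sigma=1-\alpha$ and $V=|\nabla v|$ to the partial derivatives of an extension of $h$. $\square$

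For $N\in\{2,3\}$ define

$$\alpha_*=\sup\{\alpha\in(0,2-N/2):\ \mathcal D(A)\subset C^\alpha(\bar\Omega)\}.$$

The set is nonempty by the global De Giorgi-Nash theorem [8, Thm. 8.29], so $\alpha_*>0$.

COROLLARY 2.3. *Let $N\in\{2,3\}$. For every background and all data, the cone condition holds in $H^s(\Omega)$ for $s>2-\alpha_*$, and in particular in $H^2(\Omega)$.*

In these spaces the convergence theory of [10, Sect. 2] is therefore available near $m=0$.

**3. Folds and the loss of monotonicity.** The operator $F$ is said to *fold in $\mathcal X$* if there are $m_n\to0$ in $\mathcal X$, nonzero $y_n\in L^2(\Omega)$ and positive numbers $\varepsilon_n\to0$ such that

$$\|F'(\lambda m_n)m_n-2\lambda y_n\|\le\varepsilon_n\|y_n\|,\qquad-1\le\lambda\le1. \tag{3.1}$$

By integration, this implies

$$\|F(\lambda m_n)-F(0)-\lambda^2y_n\|\le\varepsilon_n\|y_n\|,\qquad-1\le\lambda\le1. \tag{3.2}$$

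PROPOSITION 3.1. *If $F$ folds in $\mathcal X$, then the following statements hold in every ball around $0$.*

(i) *There is no constant $\eta$ such that, for all $m,\tilde m$,*

$$\|F(\tilde m)-F(m)-F'(m)(\tilde m-m)\|\le\eta\,\|F(\tilde m)-F(m)\|.$$

(ii) *There are $m,\tilde m$ with $\langle F'(m)(\tilde m-m),F(\tilde m)-F(m)\rangle<0$.*

(iii) *For every $\tau>1$ there are $m^\dagger$, $u^\delta$ and $\delta>0$ with*

$$\|u^\delta-F(\pm m^\dagger)\|\le\delta,\qquad\|u^\delta-F(0)\|>\tau\delta.$$

*If $\mathcal X$ is a Hilbert space, every nonzero step from the initial guess $0$ increases the distance to at least one of the two admissible exact solutions $\pm m^\dagger$.*

*Proof.* For $m=-m_n$ and $\tilde m=m_n$, the Taylor remainder is $4y_n+o(\|y_n\|)$, while $F(\tilde m)-F(m)=o(\|y_n\|)$. This proves (i).

For $m=-m_n/2$ and $\tilde m=m_n$, the two factors in (ii) are $-\frac32y_n$ and $\frac34y_n$, up to $o(\|y_n\|)$.

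For (iii), take $m^\dagger=m_n$, $u^\delta=F(0)+y_n$ and $\delta=\varepsilon_n\|y_n\|$ with $n$ large. The last assertion follows from

$$\|h-m^\dagger\|_{\mathcal X}^2+\|h+m^\dagger\|_{\mathcal X}^2=2\|m^\dagger\|_{\mathcal X}^2+2\|h\|_{\mathcal X}^2.\qquad\square$$

By (iii), a fold rules out the monotonicity property [10, (2.9)], whatever rule is used for the Lagrange parameter and however large the discrepancy parameter $\tau$ is.

Folds arise when the quadratic term of (2.2) dominates all the other nonconstant terms. To estimate these, put

$$\omega(m)=\sup\Big\{\Big(\int_{\{m\ne0\}}b|\nabla v|^2\Big)^{1/2}:\ v\in\mathcal D(A),\ \|Av\|=1\Big\}.$$

This quantity is bounded independently of $m$.

LEMMA 3.2. *Let $v\in\mathcal D(A)$ and $m_n\to0$ in $\mathcal X$. Put $z_n=S_{m_n}u$ and $\gamma_n=\big|\int b\,m_n\nabla z_n\cdot\nabla v\big|$. If $\gamma_n>0$ and*

$$\frac{\|z_n\|}{\gamma_n}\to0,\qquad\frac{\omega(m_n)\,\|m_n\|_\infty^2\,|z_n|_b}{\gamma_n}\to0, \tag{3.3}$$

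*then $F$ folds in $\mathcal X$. Moreover, if $\nabla v=\nabla u$ on $\{m_n\ne0\}$, then $\gamma_n=|z_n|_b^2$.*

*Proof.* Drop the index $n$, and assume $\|m\|_\infty\le\frac12$. For $k\ge2$ and $\tilde v\in\mathcal D(A)$,

$$\langle S_m^ku,A\tilde v\rangle=-\int b\,m\,\nabla S_m^{k-1}u\cdot\nabla\tilde v.$$

Consequently,

$$\|S_m^2u\|\ge\gamma/\|Av\|,\qquad\|S_m^ku\|\le\omega(m)\|m\|_\infty^{k-1}|z|_b.$$

With $y=S_m^2u$, differentiation of (2.2) gives

$$\|F'(\lambda m)m-2\lambda y\|\le\|z\|+\sum_{k\ge3}k\|S_m^ku\|\le\|z\|+8\,\omega(m)\|m\|_\infty^2|z|_b.$$

Thus (3.3) implies (3.1). The final assertion is (2.1), applied to $u$ with the test function $\zeta=S_mu$. $\square$

The difficulty is to make $\|z_n\|$ small while the energy of $z_n$ stays large, with no smoothness of $b$ at hand. This will be done by imposing finitely many moment conditions. The following standard extreme point argument, familiar from [5], shows that they affect the size of only a few amplitudes.

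LEMMA 3.3. *Any $J$ homogeneous linear equations in finitely many unknowns $\sigma_i$ have a solution with $|\sigma_i|\le1$ for all $i$, and $|\sigma_i|=1$ for all but at most $J$ indices.*

*Proof.* Take an extreme point of the set of solutions with all $|\sigma_i|\le1$. If more than $J$ of its coordinates lay in $(-1,1)$, there would be a nonzero solution supported on these coordinates. A small multiple of it could be both added and subtracted, contradicting extremality. $\square$

**3.1. Oscillating perturbations.** The first construction gives the converse of Theorem 2.2(a).

THEOREM 3.4. *Let $N<p<\infty$ and $q=2p/(p-2)$. Assume that $u$ agrees with some $v\in\mathcal D(A)$ on an open set $U\subset\Omega$, and that $\nabla u\notin L^q(U)$. Then $F$ folds in $W^{1,p}(\Omega)$.*

*In particular, the cone condition holds in $W^{1,p}(\Omega)$ for all data if and only if $\mathcal D(A)\subset W^{1,q}(\Omega)$.*

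*Proof.* The exponents $p/2$ and $q/2$ are conjugate. Hence there are $\chi\in C_c^\infty(U)$ with $\|\chi\|_{L^p}=1$ for which

$$\Lambda=\|\chi\nabla u\|$$

is arbitrarily large. Fix such a $\chi$. Limits below refer to $r\to0$, and the constants $c$ do not depend on $\chi$.

Let $\psi\ne0$ be a smooth radial function with compact support in $(-\frac12,\frac12)^N$. Let $Q_i$ be those cubes of a grid of width $r$ whose centres $x_i$ satisfy $\chi(x_i)\neq0$. They lie in $U$ for small $r$. Denote by $\xi_i$ and $b_i$ the means of $\nabla u$ and $b$ over $Q_i$. For $|\sigma_i|\le1$ put

$$\mu=\sum_i\sigma_i\chi(x_i)\,(\Delta\psi)\Big(\frac{x-x_i}r\Big),\qquad\hat z=-r\sum_i\sigma_i\chi(x_i)\,\xi_i\cdot(\nabla\psi)\Big(\frac{x-x_i}r\Big).$$

On $Q_i$,

$$\mu\xi_i+\nabla\hat z=\sigma_i\chi(x_i)\,(\Delta\psi\,I-D^2\psi)\Big(\frac{x-x_i}r\Big)\,\xi_i.$$

This field is divergence free and compactly supported in $Q_i$. Therefore $E=S_\mu u-\hat z$ satisfies

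$$\int b\nabla E\cdot\nabla\zeta=-\sum_i\int_{Q_i}\big[b\mu(\nabla u-\xi_i)+(b-b_i)(\mu\xi_i+\nabla\hat z)\big]\cdot\nabla\zeta$$

for $\zeta\in H_0^1(\Omega)$. Uniformly in $(\sigma_i)$, it follows that

$$|E|_b^2\le\varepsilon(r)^2:=c\,\|\chi\|_\infty^2\sum_i\int_{Q_i}\big(|\nabla u-\xi_i|^2+|b-b_i|^2|\nabla u|^2\big).$$

Grid averages converge in $L^2$, and $b-b_i$ is bounded and tends to zero in measure. Hence $\varepsilon(r)\to0$.

Choose $L=L(r)\to\infty$ with $Lr\to0$ and $L\varepsilon(r)\to0$. Require $E$ to have mean zero on every cube of a grid of width $Lr$. These are at most $c(Lr)^{-N}$ nontrivial homogeneous linear equations for $(\sigma_i)$. Take the solution from Lemma 3.3. By Poincaré's inequality on the larger cubes,

$$\|E\|\le cLr\,\varepsilon(r)=o(r).$$

The cubes $Q_i$ with $|\sigma_i|<1$ have total measure at most $cL^{-N}\to0$. Since the grid averages of $\nabla u$ converge in $L^2$,

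$$\sum_i\sigma_i^2\chi(x_i)^2|\xi_i|^2r^N\to\Lambda^2.$$

By the radial symmetry of $\psi$, both $\|\nabla\hat z\|^2$ and $r^{-2}\|\hat z\|^2$ are fixed positive multiples of this sum. Thus, for small $r$,

$$|S_\mu u|_b\ge\Lambda/c,\qquad\|S_\mu u\|\le cr\Lambda,\qquad\|\mu\|_{W^{1,p}}\le c/r,\qquad\|\mu\|_\infty\le c\|\chi\|_\infty.$$

Now let $m=r\Lambda^{-1/2}\mu$, so that $\|m\|_{W^{1,p}}\le c\Lambda^{-1/2}$. In Lemma 3.2 one has $\gamma=|S_mu|_b^2$. The first quotient in (3.3) is then at most $c\Lambda^{-1/2}$, and the second is $O(r)$ for fixed $\chi$. Choosing first $\Lambda$ large and then $r$ small produces a fold.

Finally, if some $v\in\mathcal D(A)$ is not in $W^{1,q}(\Omega)$, apply this to $f=Av$, $\varphi=0$ and $U=\Omega$. The opposite implication is Theorem 2.2(a). $\square$

**3.2. Concentrating perturbations.** The second construction shows that the index in Corollary 2.3 cannot be lowered, for any background.

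THEOREM 3.5. *Let $N\in\{2,3\}$, $N/2<s<2-\alpha_*$ and $\varphi=0$. Then $F$ folds in $H^s(\Omega)$ for every $f$ in a residual subset of $L^2(\Omega)$.*

*Proof.* Write $\alpha=\alpha_*$ and $d=N/2-1+\alpha$. Then $d>0$ and $\alpha<2-N/2$.

*Step 1: the source.* Consider the operators

$$f\mapsto r^{-d-1/n}\,\nabla A^{-1}f\big|_B\in L^2(B),$$

where $B$ runs through all balls. For every large $n$ this family is unbounded, because otherwise Morrey's Dirichlet growth theorem would give $\mathcal D(A)\subset C^{\alpha+1/n}(\bar\Omega)$. By the uniform boundedness principle, all these families are unbounded at each $f$ of a residual set.

Fix such an $f$, so that $u=A^{-1}f$. There is a sequence of balls $B=B(x_0,r)$, with varying centres and $r\to0$, such that

$$\|\nabla u\|_{L^2(B)}\ge r^{d+o(1)}. \tag{3.4}$$

All limits below are taken along this sequence. Estimates (2.5) and (2.6) hold for every exponent below $\alpha$. Hence, uniformly over balls $B'$ of radius $\ell\to0$ and over $v\in\mathcal D(A)$,

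$$\sup_{B'}|v-v_{B'}|\le\ell^{\alpha-o(1)}\|Av\|,\qquad\|\nabla v\|_{L^2(B')}\le\ell^{d-o(1)}\|Av\|. \tag{3.5}$$

Fix $\kappa$ with $0<4\kappa<2-s-\alpha$, and put $\ell=r^{1+\kappa}$. Sort the cubes of a grid of width $\ell$ that meet $B$ into $2^N$ classes, according to the parities of their grid coordinates. One class $\{Q_i\}$ carries at least the fraction $2^{-N}$ of $\|\nabla u\|_{L^2(B)}^2$. The doubled open cubes $2Q_i$ are disjoint, and they lie in $2B$ for small $r$.

Let $\chi_i\in C_c^\infty(2Q_i)$ be rescaled translates of one cutoff function, with $0\le\chi_i\le1$ and $\chi_i=1$ on $Q_i$. Put

$$\mu=\sum_i\sigma_i\chi_i,\qquad z=S_\mu u,\qquad|\sigma_i|\le1.$$

*Step 2: an upper bound for $\|z\|$.* Let $\theta=1/(4\sqrt K)$, and tile $\mathbb R^N$ by the maximal dyadic cubes $Q$ with

$$\operatorname{diam}Q\le\theta\,\big(r+\operatorname{dist}(Q,x_0)\big).$$

By maximality, each of them has diameter at least $\theta r/2$ and lies within distance $c\operatorname{diam}Q$ of $x_0$. There are thus boundedly many of each size, and only $J=O(|\log r|)$ of them meet $\Omega$. Choose $(\sigma_i)$ by Lemma 3.3 so that $z$ has mean zero on all of them. Poincaré's inequality on each cube gives

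$$\|z\|\le\theta\,\big\|(r+|x-x_0|)\nabla z\big\|\le3\theta r|z|_b+\theta\|\varrho\nabla z\|,$$

where $\varrho=(|x-x_0|-2r)_+$. Since $\varrho$ vanishes on $2B$, the test function $\varrho^2z$ in (2.1) yields $\|\varrho\nabla z\|\le2\sqrt K\|z\|$. The last term can therefore be absorbed, and

$$\|z\|\le2r\,|z|_b. \tag{3.6}$$

*Step 3: a lower bound for $|z|_b$.* By (3.5), the integral of $|\nabla u|^2$ over the cubes $Q_i$ with $|\sigma_i|<1$ is at most

$$J\ell^{2d-o(1)}\le r^{2d+2\kappa d-o(1)}.$$

In view of (3.4) this is negligible, so $\int b\mu^2|\nabla u|^2\ge r^{2d+o(1)}$.

The following choice of test functions is modelled on [6]. Let $\bar u=u-u_{2B}$ and $\zeta=\mu\bar u\in H^1_0(\Omega)$. Testing $Au=f$ with $\mu^2\bar u$ shows that

$$-\int b\nabla z\cdot\nabla\zeta=\int b\mu\nabla u\cdot\nabla\zeta=\frac12\int b\mu^2|\nabla u|^2+\frac12\int f\mu^2\bar u.$$

By (3.5), the last integral has modulus at most $r^{N/2+\alpha-o(1)}$. It is negligible because $N/2+\alpha>2d$. Again by (3.5),

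$$|\zeta|_b\le c\big(\|\nabla u\|_{L^2(2B)}+\ell^{-1}\|\bar u\|_{L^2(2B)}\big)\le r^{d-\kappa-o(1)}.$$

The Cauchy-Schwarz inequality now gives

$$|z|_b\ge r^{d+\kappa+o(1)}. \tag{3.7}$$

*Step 4: the amplitude.* Let $m=t\mu$ with $t=r^{s-N/2+3\kappa}$. Interpolation between $L^2$ and $H^2$ yields

$$\|m\|_{H^s}\le c\,t\,r^{N/2}\ell^{-s}\le c\,r^\kappa\to0.$$

Apply Lemma 3.2 with $v=u$, so that $\gamma=t^2|z|_b^2$. By (3.5), $\omega(m)\le r^{d-o(1)}$. In view of (3.6) and (3.7), the two quotients in (3.3) are bounded by

$$\frac{2r}{t|z|_b}\le r^{2-s-\alpha-4\kappa-o(1)}\qquad\text{and}\qquad\frac{\omega(m)\,t}{|z|_b}\le r^{s-N/2+2\kappa-o(1)}.$$

Both tend to zero. $\square$

**4. Planar aquifers of given contrast.** In this section $\Omega\subset\mathbb R^2$ is a rectangle or a bounded $C^2$ domain, $K>1$, and

$$\alpha_K=\frac4\pi\arctan\frac1{\sqrt K}\in(0,1),\qquad q_K=\frac{2\sqrt K}{\sqrt K-1}.$$

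Three published results will be used.

* **(P1)** If $b$ is scalar with $1\le b\le K$, and $w\in H^1(B_R)$ solves $\operatorname{div}(b\nabla w)=0$, then $\|\nabla w\|_{L^2(B_r)}\le c_K(r/R)^{\alpha_K}\|\nabla w\|_{L^2(B_R)}$ for concentric discs with $r\le R$ [19].
* **(P2)** Let $\mathcal S$ be the Beurling transform and $|\nu|\le k<1$. Then $g\mapsto g-\nu\,\overline{\mathcal Sg}$ is invertible on $L^q(\mathbb C)$ for $1+k<q<1+1/k$; see [4] and [3, Ch. 14].
* **(P3)** On any disc there are a measurable $b$ with values in $\{1,K\}$ and an $H^1$ solution of $\operatorname{div}(b\nabla w)=0$ such that $\nabla w\notin L^{q_K}(B)$ for every subdisc $B$; see [2, Thm. 3.13], and also [18, Thm. 3.2]. The two values are normalized there to be reciprocal.

LEMMA 4.1. *For every background with $1\le b\le K$, $\mathcal D(A)\subset C^{\alpha_K}(\bar\Omega)$, and $\mathcal D(A)\subset W^{1,q}(\Omega)$ for $2<q<q_K$.*

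*Proof.* Let $Av=g\in L^2(\Omega)$. Across a straight piece of boundary, reflect $v$ and $g$ oddly and $b$ evenly; at a corner of a rectangle, do so twice. A $C^2$ boundary is first straightened locally by a conformal map. This map is a $C^1$ diffeomorphism up to the boundary by the Kellogg-Warschawski theorem, and it keeps the coefficient scalar with the same bounds. It therefore suffices to prove interior estimates.

Let $B_j$ be concentric discs of radii $r_j=2^{-j}r_0$, and let $w_j\in H^1_0(B_j)$ solve $-\operatorname{div}(b\nabla w_j)=g$ in $B_j$. Then $\|\nabla w_j\|_{L^2(B_j)}\le cr_j\|g\|$. On $B_n$,

$$v=(v-w_0)+\sum_{j=1}^n(w_{j-1}-w_j)+w_n.$$

The function $v-w_0$ solves the homogeneous equation in $B_0$, and $w_{j-1}-w_j$ solves it in $B_j$. By (P1),

$$\|\nabla v\|_{L^2(B_n)}\le c\,r_n^{\alpha_K}\Big(\|\nabla v\|_{L^2(B_0)}+\|g\|\sum_{j\ge0}r_j^{1-\alpha_K}\Big).$$

Morrey's theorem gives the first inclusion.

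For the second, work in a disc. Write $g/\sqrt K=\operatorname{div}G$ with $G\in H^1\subset L^q$, and let $\tilde b=b/\sqrt K$. There is a stream function $w$ with $\tilde b\nabla v+G=(\partial_2w,-\partial_1w)$. Then $\Phi=v+iw$ satisfies

$$\bar\partial\Phi-\nu\,\overline{\partial\Phi}=-\tfrac12(1+\nu)(G_1+iG_2),\qquad\nu=\frac{1-\tilde b}{1+\tilde b}.$$

Here $|\nu|\le k=(\sqrt K-1)/(\sqrt K+1)$, and $1+1/k=q_K$. Extend $\nu$ by zero. For a real cutoff function $\chi$, the $L^2$ function $\Psi=\bar\partial(\chi\Phi)$ solves $\Psi-\nu\overline{\mathcal S\Psi}=\tilde G$ with a compactly supported $\tilde G\in L^q$. The $L^q$ solution provided by (P2) has compact support, hence lies in $L^2$, and so equals $\Psi$. Consequently $\Psi$ and $\partial(\chi\Phi)=\mathcal S\Psi$ belong to $L^q$. $\square$

In order to use singular local solutions in Lemma 3.2, they have to be extended to elements of $\mathcal D(A)$. Multiplication by a cutoff function does not achieve this for general $b$, but duality does.

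LEMMA 4.2. *Let $2B\subset\Omega$, and let $w\in H^1(2B)$ solve $\operatorname{div}(b\nabla w)=0$. Then some $v\in\mathcal D(A)$ agrees with $w$ on $B$.*

*Proof.* Take $\chi\in C_c^\infty(2B)$ with $\chi=1$ on $\frac32B$. For $g\in L^2(B)$, extended by zero, let $y=A^{-1}g$. The equation for $w$, tested with $\chi y$, gives

$$\int_Bwg=\int b\nabla(\chi w)\cdot\nabla y=\int b\,\nabla\chi\cdot(w\nabla y-y\nabla w).$$

Near the support of $\nabla\chi$, the function $y$ solves the homogeneous equation. Caccioppoli's inequality thus yields $|\int_Bwg|\le c\|A^{-1}g\|$. By the theorems of Hahn-Banach and Riesz there is $g_0\in L^2(\Omega)$ with $\int_Bwg=\langle g_0,A^{-1}g\rangle$ for all such $g$. Take $v=A^{-1}g_0$. $\square$

**4.1. The steady state case.** Assume without loss of generality that $0\in\Omega$, and consider the checkerboard

$$b(x)=K\ \text{ for }|x_2|<|x_1|,\qquad b(x)=1\ \text{ otherwise}. \tag{4.1}$$

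Its singular solution is classical [14, 19]. With $\alpha=\alpha_K$, it is $w=|x|^\alpha\Theta(\vartheta)$, where $\vartheta$ is the polar angle, $\Theta(\vartheta+\pi)=-\Theta(\vartheta)$, and

$$\Theta(\vartheta)=\begin{cases}\cos\alpha\vartheta,&|\vartheta|\le\pi/4,\\ \sqrt K\,\sin\alpha(\pi/2-\vartheta),&\pi/4\le\vartheta\le3\pi/4.\end{cases}$$

Both $\Theta$ and $b\Theta'$ are continuous because $\tan(\alpha\pi/4)=K^{-1/2}$. The gradient of $w$ has no zeros in the four open sectors.

For this background the fold can be written down explicitly, and the genericity assumption of Theorem 3.5 is not needed. Any nontrivial flow that is free of sources near the cross point produces one.

THEOREM 4.3. *Let $b$ be given by (4.1). Assume that $f$ vanishes near $0$ and that $u$ is not constant in any neighbourhood of $0$. Then $F$ folds in $H^s(\Omega)$ for $1<s<2-\alpha_K$.*

*Proof.* Near $0$, expand $u$ in the eigenfunctions of the periodic problem $-(b\Theta_j')'=\beta_j^2b\Theta_j$, $\beta_j\ge0$. This gives $u=\sum_jc_j|x|^{\beta_j}\Theta_j$. Let $\beta$ be the least positive exponent that occurs. As $r\to0$,

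$$u_r(x)=r^{-\beta}\big(u(rx)-u(0)\big)$$

converges in $L^2_{\rm loc}$ to a nonzero solution $u_*$ that is homogeneous of degree $\beta$. Inside the open sectors all these functions are harmonic, so there the convergence is locally uniform with all derivatives.

Choose a disc $D$ in one sector on which $u_*=\operatorname{Re}U_*$ with $U_*$ holomorphic and injective. Then $u_r=\operatorname{Re}U_r$ on $D$, with holomorphic functions $U_r\to U_*$. Let $D'$ be a smaller concentric disc, and let $W=w\circ U_*^{-1}$. There is $\psi\in C_c^\infty(U_*(D'))$ with

$$I:=\int\Delta\psi\;\nabla\partial_1\psi\cdot\nabla W\ne0.$$

To see this, choose a unit vector $\xi$ and a cutoff function $\chi\neq0$ such that $\xi_1\,\xi\cdot\nabla W$ has a strict sign on the support of $\chi$. For $\psi(y)=\chi(y)\cos(k\,\xi\cdot y)$ and $k\to\infty$,

$$I=\tfrac12k^4\int\chi^2\,\xi_1\,\xi\cdot\nabla W+o(k^4).$$

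Fix such a $\psi$. For small $r$, the map $U_r$ is injective on $D'$, and $U_r(D')$ contains the support of $\psi$. Define

$$m(x)=t\,(\Delta\psi)\big(U_r(x/r)\big),\qquad z(x)=-t\,r^\beta(\partial_1\psi)\big(U_r(x/r)\big)$$

on $rD'$, and extend both by zero. In the conformal coordinates $y=U_r(x/r)$ one has $u=u(0)+r^\beta y_1$, and hence

$$m\nabla_yu+\nabla_yz=t\,r^\beta\big((\Delta\psi,0)-\nabla\partial_1\psi\big).$$

This field is divergence free. Since $b$ is constant on $rD'$ and the integrals in (2.1) are conformally invariant, $z=S_mu$.

By Lemma 4.2, some $v\in\mathcal D(A)$ equals $w$ near $0$. The same change of variables gives

$$\gamma=\Big|\int b\,m\nabla z\cdot\nabla v\Big|\ge t^2r^{\beta+\alpha_K}\big(|I|-o(1)\big).$$

By scaling,

$$\|z\|\le ct\,r^{\beta+1},\qquad|z|_b\le ct\,r^\beta,\qquad\|m\|_\infty\le ct,\qquad\|m\|_{H^s}\le ct\,r^{1-s}.$$

Moreover, $\omega(m)\le cr^{\alpha_K}$ by Lemma 4.1 and (2.6). Take $t=r^\kappa$ with $s-1<\kappa<1-\alpha_K$. Then $m\to0$ in $H^s$, and the quotients in (3.3) are $O(r^{1-\alpha_K-\kappa})$ and $O(r^\kappa)$. Lemma 3.2 completes the proof. $\square$

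The thresholds (1.4) now follow, including both endpoints.

THEOREM 4.4. *Let $\Omega$ be a rectangle or a bounded planar $C^2$ domain, and let $K>1$. The cone condition holds for all backgrounds $1\le b\le K$ and all data*

(a) *in $H^s(\Omega)$, $s>1$, if and only if $s\ge2-\alpha_K$;*

(b) *in $W^{1,p}(\Omega)$, $2<p<\infty$, if and only if $p>2\sqrt K$.*

*In the remaining cases $F$ folds for some background with values in $\{1,K\}$, with $f=0$ and suitable boundary values.*

*Proof.* The inequality $p>2\sqrt K$ is equivalent to $2p/(p-2)<q_K$. Sufficiency in (a) and (b) therefore follows from Lemma 4.1 and Theorem 2.2.

For $s<2-\alpha_K$, apply Theorem 4.3 with $f=0$ and with $\varphi$ the trace of the singular solution.

For $p\le2\sqrt K$, take $b$ and $w$ from (P3) on a disc containing $\bar\Omega$, and let $f=0$ and $\varphi=w|_{\partial\Omega}$. Then $u=w$. By Lemma 4.2, $u$ agrees with an element of $\mathcal D(A)$ on some disc $B$. Since $2p/(p-2)\ge q_K$, Theorem 3.4 applies with $U=B$. $\square$

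*Remark.* In [10] the Hilbert space result is derived from the $W^{1,p}$ result by embedding. That route does not give the sharp index here. Indeed, $H^{2-\alpha_K}$ embeds into $W^{1,p}$ only for $p\le2/\alpha_K$, and $2/\alpha_K<2\sqrt K$. For the contrast $K=30$ of the test problem in [10], the thresholds are approximately $s=1.77$ and $p=10.95$, whereas $2/\alpha_K\approx8.70$.

**4.2. The transient case.** Now let $F(m)$ be the solution of

$$\partial_tu-\operatorname{div}\big(b(1+m)\nabla u\big)=f\quad\text{in }(0,T)\times\Omega.$$

The data are $f\in L^2(0,T;H^{-1}(\Omega))$, initial values in $L^2(\Omega)$, and boundary values given by a function in $H^1(0,T;H^1(\Omega))$. The cone condition and folds are understood with respect to $\mathcal Y=L^2(0,T;L^2(\Omega))$.

THEOREM 4.5. *Theorem 4.4 remains true for the transient problem.*

*Proof.* For sufficiency, (2.3) holds as before. Use the notation of the proof of Proposition 2.1. The remainder solves $\partial_tw+A_mw=\operatorname{div}(bh\nabla e)$ with $w(0)=0$. Given $g\in\mathcal Y$, let

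$$-\partial_tv+A_mv=g,\qquad v(T)=0. \tag{4.2}$$

Since $A_m$ is selfadjoint and positive, $\|A_mv\|_{\mathcal Y}\le\|g\|_{\mathcal Y}$. Hence

$$|\langle w,g\rangle_{\mathcal Y}|=|\langle e,H_hv\rangle_{\mathcal Y}|\le2M\|h\|_{\mathcal X}\|e\|_{\mathcal Y}\|g\|_{\mathcal Y}.$$

For necessity, take the time independent data of Theorem 4.4, with the steady head $u$ as initial value. The steady folds were obtained from sequences $m=m_n$ that satisfy (3.3) with some fixed $v\in\mathcal D(A)$. The same sequences will be used here.

Let $Py$ be the solution of $(\partial_t+A)Py=\operatorname{div}(bm\nabla y)$ with zero initial and boundary values. With respect to the seminorm $(\int_0^T|y|_b^2\,dt)^{1/2}$, the operator $P$ has norm at most $\|m\|_\infty$. Furthermore,

$$F(\lambda m)=\sum_{k\ge0}\lambda^kP^ku,\qquad Pu=(I-e^{-tA})z,\qquad z=S_mu.$$

Duality with the backward equation (4.2) for $A$ therefore gives

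$$\|Pu\|_{\mathcal Y}\le\sqrt T\|z\|,\qquad\|P^ku\|_{\mathcal Y}\le\sqrt T\,\omega(m)\|m\|_\infty^{k-1}|z|_b,\quad k\ge2.$$

Finally, test the equation for $P^2u$ with $(T-t)v$. With the fixed function $g=v+(T-t)Av$, and using $\int_0^\infty|e^{-tA}z|_b^2\,dt=\frac12\|z\|^2$, this yields

$$|\langle P^2u,g\rangle_{\mathcal Y}|\ge\tfrac12T^2\gamma-T^{3/2}\|m\|_\infty|v|_b\|z\|.$$

By (3.3), $\|P^2u\|_{\mathcal Y}\ge\gamma/c$ for large $n$. As in Lemma 3.2, (3.1) follows with $y_n=P^2u$. $\square$

**5. Conclusion.** For Sobolev corrections of a known background, the cone condition is governed by first order elliptic regularity: gradient integrability in the scale $W^{1,p}$, and Hölder continuity in the scale $H^s$. The space $H^2$ chosen in [10] is admissible for every measurable background in two and three dimensions. In the plane no smaller index has this property, because $\alpha_K\to0$ as $K\to\infty$.

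The counterexamples refute the cone condition and, in $H^s$, the monotone decay of the error. They do not show that the Levenberg-Marquardt iteration diverges, and it remains open whether it can still converge, nonmonotonically, below the threshold. Also undecided is the endpoint $s=2-\alpha_*$ for an individual background whose critical Hölder exponent is not attained. Discontinuities at unknown positions, as in the computations of [10], lie outside the model (1.2).
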